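# Short Proofs for Arc-Based Discretization in Continuous-Time Service Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** Helber (2026) introduced an arc-based relaxation for continuous-time service network design with restricted routes. That work shows that the relaxation contains three earlier ones, that it can be arbitrarily smaller at the same tight bound, and that a simple rule yields the coarsest node discretization that excludes all transfers backwards in time. We give simpler, self-contained proofs of these results, using Helber's formulation of the earlier relaxations. For the size advantage, we use a triangle with $3n+1$ commodities. A tight arc-based relaxation needs only $3n+3$ commodity-specific transport arcs on it. Every tight relaxation of an earlier type needs at least $n(n-1)/2$, even after the dominance rule for transport arcs is applied. For a fixed arc discretization, minimality of the node discretization follows from one rounding step.

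**Keywords:** service network design, dynamic discretization discovery, arc-based discretization

## 1 Introduction

In service network design, a carrier routes and schedules shipments so that they can share vehicles. Time-expanded models of this problem are large. Dynamic discretization discovery therefore solves a relaxation on a coarse discretization of time, and refines it until the lower bound is tight.

Helber (2026) proposed giving every arc its own discretization. That paper does not designate a single main theorem. We take its main result to be the three assertions in its first listed contribution: the relaxation generalizes earlier ones (Appendix B there), it can be smaller by an unbounded factor (Appendix F there), and its node discretizations can be chosen optimally by an explicit rule (Theorem 1 there). We prove all three from the definitions. Our contributions are as follows:

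- We obtain the generalization by labeling each timed arc copy with its set of dispatch times (Proposition 2). No case analysis of interval endpoints is needed.
- We prove the unbounded size advantage with one instance family and one count (Theorem 1). The count covers all three earlier relaxations, in Helber's formulation, as well as the dominance rule. The original proof builds its instance in stages, ending with seven commodity families, two further commodities, and a parity condition. Ours has three families of single-arc commodities and one further commodity. This is the largest simplification.
- We prove minimality of the node discretization, for a fixed arc discretization, by rounding boundaries up to arrival times (Theorem 2). The original proof is already short. Ours dispenses with its construction of a pairwise disjoint family of intervals.

For completeness, we also prove Helber's refinement theorem, which assumes simple flat-paths and strict node discretizations (Theorem 3). There we only condense the known argument.

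Section 2 discusses earlier work and Section 3 states the problem and our example. Section 4 contains the proofs, and Section 5 concludes.

## 2 Related Work

Boland et al. (2017) developed dynamic discretization discovery with one set of time points per node. Marshall et al. (2021) replaced the time points by intervals. Van Dyk and Koenemann (2024) let groups of outgoing arcs have separate discretizations, provided that no commodity can choose between the groups. Shu et al. (2025) contributed significant time points for initialization and too-long paths for refinement.

The results reproved here are due to Helber (2026), and we know of no other proofs of the size advantage or of the minimality theorem. Helber et al. (2026) study a simplified arc-based relaxation that compares arc intervals directly, and characterize its representable solutions in their Theorem 3.14. We follow them in working with dispatch windows.

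Our example keeps two ideas from Helber's. Some commodities force time points for which unrelated commodities pay, and a commodity with a choice of routes prevents arcs from being separated into groups. What differs is that we never force a time point at a prescribed node, and that nested time windows suffice to defeat the dominance rule. The rounding in Theorem 2 is the textbook exchange step for hitting intervals with points. The discretization itself is close to the node consolidation of Hane et al. (1995), in which a run of arrivals and the following run of departures share a node.

## 3 Problem Description

All times are integers, and interval notation refers to sets of integers. We write $[n]=[1,n]$ and $[n)=[1,n-1]$.

An instance of the *service network design problem with restricted routes* (SND-RR) has a flat-network $(\mathcal V,\mathcal A)$ and a set of commodities $\mathcal K$. Arc $a$ has a transit time $\tau_a\ge1$, a vehicle capacity $u_a>0$, and a cost $f_a\ge0$ per vehicle. Commodity $k$ has a quantity $q^k>0$, a subnetwork $(\mathcal V^k,\mathcal A^k)$ with flow costs $c_a^k\ge0$, an origin $o^k$, a destination $d^k$, a release time $r^k$, and a deadline $\ell^k$.

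A solution gives every commodity an $o^k$-$d^k$-path in its subnetwork, its *flat-path*, and a dispatch time on each arc of that path. These times must respect the release time, the transit times, and the deadline. Commodities dispatched together on $a$ with total quantity $Q$ pay $f_a\lceil Q/u_a\rceil$. The goal is to minimize the sum of vehicle and flow costs.

Let $\tau^k_{uv}$ be the shortest transit time from $u$ to $v$ in the subnetwork of $k$. Put $\underline t_{kv}=r^k+\tau^k_{o^kv}$ and $\bar t_{kv}=\ell^k-\tau^k_{vd^k}$. Nodes with $\underline t_{kv}>\bar t_{kv}$ are unusable and are removed from the subnetwork. The *dispatch window* of $k$ on $a=(u,v)\in\mathcal A^k$ is

$$D_{ka}=[\underline t_{ku},\ \bar t_{kv}-\tau_a].$$

By the triangle inequality, $t\in D_{ka}$ holds exactly when $t\in[\underline t_{ku},\bar t_{ku}]$ and $t+\tau_a\in[\underline t_{kv},\bar t_{kv}]$.

### 3.1 Running Example

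Fix $n\ge2$. The flat-network is the triangle with arcs $(v_1,v_2)$, $(v_1,v_3)$, and $(v_2,v_3)$. Transit times, vehicle costs, and quantities are $1$, flow costs are $0$, and capacities are $3n+1$. Table 1 lists the commodities. One vehicle can hold all of them, so the cost of a solution is its number of dispatches.

| Commodity | Subnetwork | $r^k$ | $\ell^k$ | Dispatch window |
|---|---|---|---|---|
| $b_i$ | $(v_1,v_2)$ | $i$ | $i+1$ | $\{i\}$ |
| $x_i$ | $(v_1,v_3)$ | $1$ | $i+1$ | $[1,i]$ |
| $y_i$ | $(v_2,v_3)$ | $2$ | $i+2$ | $[2,i+1]$ |
| $z$, from $v_1$ to $v_3$ | all arcs | $1$ | $3$ | $\{1\}$ on $(v_1,v_2)$, $[1,2]$ on $(v_1,v_3)$, $\{2\}$ on $(v_2,v_3)$ |

Table 1: Commodities of the running example, with $i\in[n]$

Let $S^*$ be the solution that dispatches each $b_i$ alone, all $x_i$ and $z$ on $(v_1,v_3)$ at time $1$, and all $y_i$ at time $2$. It costs $n+2$. This is optimal, since the $b_i$ need $n$ dispatches and each of the other two arcs needs one.

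## 4 Dynamic Discretization Discovery

### 4.1 Relaxed Problem

A *discretization* $\mathcal T$ consists of partitions into intervals. There is a partition $\mathcal T_{kv}$ of $[\underline t_{kv},\bar t_{kv}]$ for each commodity $k$ and each $v\in\mathcal V^k$. There is also a partition $\mathcal T_a$ of the *arc horizon* $[\min_k\underline t_{ku},\ \max_k\bar t_{kv}-\tau_a]$ for each arc $a=(u,v)$, where $k$ ranges over the commodities with $a\in\mathcal A^k$. The *boundaries* of a partition are the first points of all its intervals except the earliest.

**Definition 1 (Relaxed time-expanded network).** *The network of commodity $k$ has a node for each interval of each $\mathcal T_{kv}$. Holding arcs lead from each such interval to the next. For $a=(u,v)\in\mathcal A^k$ and $I\in\mathcal T_a$, commodity $k$ can use the copy $(a,I)$ if $I\cap D_{ka}\neq\emptyset$. Its latest departure and earliest arrival on this copy are*

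$$s=\max(I\cap D_{ka}),\qquad e=\min(I\cap D_{ka})+\tau_a .$$

*The copy is a transport arc from the interval of $\mathcal T_{ku}$ containing $s$ to the interval of $\mathcal T_{kv}$ containing $e$.*

This restates Definitions 3–5 of Helber (2026). In the relaxed problem, each commodity takes a path from its first interval at $o^k$ to its last interval at $d^k$. Costs are as before, except that all commodities on the same copy share vehicles. The *size* of the relaxation is the number of transport arcs, summed over the networks of all commodities.

Suppose $k$ enters $v$ on a copy with earliest arrival $e$ and wants to leave on a copy with latest departure $s$. Holding arcs only lead forward, so

$$\text{the transfer is permitted}\iff \mathcal T_{kv}\text{ has no boundary in }(s,e]. \tag{1}$$

**Proposition 1.** *Replacing each dispatch time of a feasible solution by the arc interval containing it gives a relaxed solution of no greater cost.*

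*Proof.* Dispatch times lie in the dispatch windows, so the chosen copies are usable. If $t$ on $a$ and $t'$ on the next arc are consecutive dispatch times, then $e\le t+\tau_a\le t'\le s$, so (1) permits the transfer. Flow costs are unchanged, and merging dispatches cannot increase the number of vehicles. □

We call a relaxation *tight* if its optimal value equals that of SND-RR.

### 4.2 Comparison with Other Relaxations

We use the earlier relaxations as formulated in Section 4.1.4 and Appendix B of Helber (2026). Each partitions a common time horizon at the nodes. Each commodity keeps only the node intervals that meet its own time window at the node.

- **Node-interval-based** (Marshall et al. 2021). Each node has one partition. A copy of $a=(u,v)$ is a pair of intervals, $J$ at $u$ and $J'$ at $v$, and leads from $J$ to $J'$. Commodity $k$ can use it if some $t\in J\cap D_{ka}$ has $t+\tau_a\in J'$.
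- **Arc-dependent** (Van Dyk and Koenemann 2024). The arcs leaving a node are split into groups such that no subnetwork has arcs in two groups. Each group has one partition. A commodity uses the partition of its group, or an additional partition if it has no outgoing arc at the node. A copy of $a$ is an interval $J$ of the partition of the group of $a$. Commodity $k$ can use it if $J$ meets $D_{ka}$. It then leads from $J$ to the interval containing $\min(J\cap D_{ka})+\tau_a$ that $k$ uses at the head of $a$.
- **Node-time-based** (Boland et al. 2017). This is the special case of the previous relaxation in which all commodities use the same partition at a node. Intervals must also start at the release times and deadlines.

**Proposition 2** (Helber 2026, Appendix B). *Every relaxation of these three types has the same networks, with the same shared copies, as some arc-based relaxation.*

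*Proof.* Obtain $\mathcal T_{kv}$ by restricting the partition that $k$ uses at $v$. Label each copy of $a$ with its dispatch times: $I=J\cap(J'-\tau_a)$ for the first type, and $I=J$ for the other two. The labels are disjoint intervals covering the arc horizon, so their nonempty restrictions to it form a partition $\mathcal T_a$. Commodity $k$ can use a copy exactly when its label meets $D_{ka}$. In that case the tail of the copy contains $s$ and its head contains $e$, as Definition 1 requires. □

The networks can be reduced by the *dominance rule* of Helber (2026, Section 5.1), which is stated there to subsume the rules of Marshall et al. (2021) and Shu et al. (2025). It deletes a copy if another copy of the same arc can replace it. This means that every commodity able to use the deleted copy can use the replacement, leaving from a node interval that is no earlier and entering one that is no later. Commodities can move to the replacement along holding arcs, so the optimal value does not change.

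**Theorem 1** (explicit form of Helber 2026, Appendix F). *The running example has a tight arc-based relaxation of size $3n+3$. Every tight relaxation of one of the three earlier types has size at least $n(n-1)/2$, even after any number of applications of the dominance rule.*

*Proof.* A relaxation is tight exactly when no two $b_i$ share a copy. Indeed, if two of them do, the image of $S^*$ under Proposition 1 costs at most $n+1$. If none do, every relaxed solution uses $n$ copies of $(v_1,v_2)$ and a copy of each other arc. By Proposition 2, this criterion applies to all four types.

For the arc-based relaxation, take unit intervals on $(v_1,v_2)$, a single interval on each other arc, and any node discretizations. This separates the $b_i$. Each of the $3n+3$ dispatch windows in Table 1 meets exactly one interval, which gives the stated size.

Now take a tight relaxation of an earlier type. Since $z$ can use both arcs leaving $v_1$, all commodities use the same partition there. Let $i\in[2,n]$. As $b_{i-1}$ and $b_i$ use different copies, either an interval $J$ at $v_1$ starts at $i$, or the relaxation is node-interval-based and an interval $J$ at $v_2$ starts at $i+1$.

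In the first case, the copy of $(v_1,v_3)$ containing dispatch time $i$ leaves from $J$ and can be used by $x_i,\dots,x_n$. A replacement must be usable by the same commodities and cannot leave from an earlier interval. It cannot leave from a later interval either, because the window of $x_i$ ends at $i$. Hence some copy that leaves from $J$ and is usable by these $n-i+1$ commodities survives all deletions. In the second case, the same holds for $(v_2,v_3)$, dispatch time $i+1$, and $y_i,\dots,y_n$.

Different values of $i$ give different pairs of a node and an interval $J$, and hence different copies. The size is therefore at least $\sum_{i=2}^n(n-i+1)=n(n-1)/2$. □

As in the original example, the advantage persists under initialization with significant time points. On each arc, that initialization inserts a smallest set of boundaries separating all pairs of disjoint dispatch windows. Here it inserts $2,\dots,n$ on $(v_1,v_2)$. It inserts nothing on the other arcs, whose windows have a common point. The result is exactly the arc discretization used in the proof.

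### 4.3 Selecting the Commodity-Node Discretizations

Fix the arc discretizations, a commodity $k$, and a node $v\in\mathcal V^k$. Let $E$ be the set of earliest arrivals of $k$ on its usable copies entering $v$. Let $L$ be the set of its latest departures on usable copies leaving $v$. Both sets lie in $[\underline t_{kv},\bar t_{kv}]$.

A partition $\mathcal T_{kv}$ is *strict* if it has a boundary in $(s,e]$ whenever $s\in L$, $e\in E$, and $s<e$. By (1), this says that it permits exactly the transfers with $e\le s$, as the partition into unit intervals does.

Write $\lceil t\rceil_E=\min\{e\in E\mid e\ge t\}$ for $t$ rounded up to an arrival, with $\min\emptyset=\infty$. This rounding is monotone and fixes every point of $E$.

**Theorem 2** (Helber 2026, Theorem 1). *For fixed arc discretizations, the partition of $[\underline t_{kv},\bar t_{kv}]$ with boundaries*

$$B^*=\{\lceil s+1\rceil_E\mid s\in L\}\setminus\{\infty\}$$

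*is strict, and no strict partition has fewer intervals.*

*Proof.* If $s\in L$, $e\in E$, and $s<e$, then $s<\lceil s+1\rceil_E\le e$, so the partition is strict. Let $B$ be the boundary set of any strict partition, and let $t=\lceil s+1\rceil_E\in B^*$. Some $b\in B$ satisfies $s+1\le b\le t$, and rounding up gives $\lceil b\rceil_E=t$. Thus $B^*$ is contained in the image of $B$ under rounding, and $|B^*|\le|B|$. □

### 4.4 Refining the Discretization

Following Helber (2026, Section 4.3), we assume here that flat-paths are simple. The *flat-solution* of a relaxed solution records its flat-paths and its *consolidations*, that is, which sets of commodities share a copy of each arc. A flat-solution is *representable* in $\mathcal T$ if it arises from a relaxed solution for $\mathcal T$.

A *too-long path* (Shu et al. 2025) is a sequence $(k_1,w_1),\dots,(k_n,w_n)$, possibly with repetitions, with three properties. First, $w_1=o^{k_1}$. Second, for each $m\in[n)$, some consolidation on $a_m=(w_m,w_{m+1})$ contains $k_m$ and $k_{m+1}$. Third, the times $t_m=r^{k_1}+\sum_{j<m}\tau_{a_j}$ satisfy $t_n>\bar t_{k_nw_n}$. These properties force $n\ge2$.

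**Theorem 3** (Helber 2026, Theorem 3). *Consider a too-long path of a flat-solution with simple flat-paths. Suppose that all node discretizations of $\mathcal T$ are strict and that, for each $m\in[n)$, no interval of $\mathcal T_{a_m}$ contains both $t_m-1$ and $t_m$. Then the flat-solution is not representable in $\mathcal T$.*

The original hypothesis, that an interval of $\mathcal T_{a_m}$ starts at $t_m$, implies the one stated here.

*Proof.* Suppose it is representable, and let $I_m$ be the interval of the consolidation on $a_m$. Since $k_1$ can use $I_1$, we have $t_1\le\max I_1$. Take the largest $m\in[n)$ with $t_m\le\max I_m$. The hypothesis gives $t_m\le\min I_m$, so

$$t_{m+1}\le\min I_m+\tau_{a_m}.$$

If $m=n-1$, the right side is at most $\bar t_{k_nw_n}$ because $k_n$ can use $I_m$. This contradicts that the path is too-long. Otherwise, $k_{m+1}$ transfers directly from $a_m$ to $a_{m+1}$, since its flat-path is simple. Strictness then gives $\min I_m+\tau_{a_m}\le e\le s\le\max I_{m+1}$, contradicting the choice of $m$. □

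## 5 Conclusions and Future Work

We reproved the structural results on arc-based discretization directly from the definitions. The size advantage already appears on an acyclic triangle: separating two dispatches on one arc costs an earlier relaxation a boundary at one of its ends, and the commodities leaving that end on another arc pay for it.

Like the original result, our lower bound concerns restricted routes and a specific dominance rule. It makes no claim about arbitrary presolve or about running times. It would be interesting to know whether a separation persists under stronger reductions, such as ones that exploit that a commodity starts at the tail of an arc.
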